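\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\essinf}{ess\,inf}
\allowdisplaybreaks

\title{The Price of Different Worst-Case Kernels\\ in Constrained Reinforcement Learning}
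\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained reinforcement learning (RL) under model mismatch, the reward and each utility are evaluated under their own worst-case transition kernels. This breaks the duality theory of constrained RL. We determine how much it costs when the policy may use memory. The benchmark is the worst-case value of an agent who is told the true model, which can be written with unconstrained robust values and a single kernel. Both the benchmark and the optimum grow linearly in the effective horizon $H$. Under a mixing condition, which holds for every MDP with total variation uncertainty, we show that their difference stays bounded at almost every strictly feasible threshold. For tabular problems with polyhedral uncertainty, or with one constraint and Kullback--Leibler (KL) uncertainty, the difference is \emph{exponentially small} in $H$, and this order cannot be improved. For continuous state spaces with KL uncertainty, we find the optimal value at regular thresholds up to an additive $o(1)$. There the difference converges to an explicit constant, which measures how far the reward and the utilities are from sharing a worst-case kernel. Our policies satisfy the robust constraints exactly.
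\end{abstract}

\section{Introduction}
A policy that meets its constraints in a simulator may violate them after deployment. To prevent this, \citet{sun2024} maximize the worst-case reward over an uncertainty set of transition kernels, subject to a lower bound on the worst-case utility. Their robust constrained policy optimization (RCPO) algorithm handles continuous state spaces, and its analysis bounds what one update can lose in reward and in utility. It leaves open what the optimal value is and which policy attains it.

The difficulty they emphasize is that the reward and the utility have different worst-case kernels, so RCPO has to estimate both at every iteration. Later work confirmed that this difficulty is real. Strong duality can fail \citep{ma2025}, near-optimal stationary policies are NP-hard to find \citep{kitamura2026}, and Markov policies can be suboptimal \citep{ganguly2025}.

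In this paper, we ask what the different kernels cost on a given problem. Suppose that we ignore the difference: we combine reward and utility with a multiplier $\lambda$, solve the resulting unconstrained robust MDP, and minimize over $\lambda$. This gives an upper bound $D_\gamma$ on the optimal value $\OPT_\gamma$. Both are of order $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Stationary policies can fall short of $D_\gamma$ by $\Omega(H)$, even with three states. For policies with memory, classical approachability theory gives a gap of $o(H)$ in finite recurrent models. We show that under a mixing condition the typical gap is far smaller.

\begin{itemize}
\item \textbf{General case.} For any state space and any number of constraints, $D_\gamma-\OPT_\gamma=O(1)$ at almost every strictly feasible threshold (Theorem~\ref{thm:typical}).
\item \textbf{Tabular case.} For polyhedral uncertainty sets, or for KL sets with one constraint, the gap is at most $e^{-cH}$ at almost every such threshold. With one constraint there are only finitely many exceptions (Theorem~\ref{thm:typical}). An example has gap $e^{-\Theta(H)}$.
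\item \textbf{Continuous case.} For KL sets, we compute $\OPT_\gamma$ up to $o(1)$ at every threshold that satisfies a regularity condition (Theorem~\ref{thm:exact}). With one constraint, the gap converges to one half of the curvature of the reward--utility frontier times a variance. In an example, this limit does not vanish as the uncertainty radius tends to zero.
\end{itemize}

Our policy follows an unconstrained robust policy for a weighted reward, and adjusts the weights during deployment. The analysis rests on one observation: any weight other than the optimal one has a larger Lagrangian value, and this surplus can pay for moving the weights. In the tabular case the surplus grows linearly with the distance from the optimal weight. We make the speed of the weights proportional to that distance, so only an exponentially small initial speed is left unpaid. In the continuous case the surplus is quadratic and a constant remains. To show that this constant is optimal, we construct one adversary for each objective, with kernels that differ by $O(1/H)$.

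\section{Related Work}

\textbf{Constrained RL.} Constrained MDPs have no duality gap \citep{altman1999}. \citet{calvo2021} train policies indexed by the multiplier and run the dual update during execution, and our algorithm has the same architecture. A contrast between locally linear and curved relaxations is known without model uncertainty. Examples are bounded versus logarithmic regret in the multisecretary problem \citep{arlotto2019,bray2025} and exponential convergence for restless bandits \citep{gast2023}.

\textbf{Robust RL.} Dynamic programming for rectangular uncertainty sets is due to \citet{iyengar2005} and \citet{nilim2005}. \citet{shi2023} use the fact that total variation uncertainty bounds the span of the robust value function. We need a version of this fact for differences of value functions.

\textbf{Constrained RL under Model Uncertainty.} Earlier algorithms include those of \citet{mankowitz2020}, \citet{wang2022} and \citet{sun2024}. \citet{bossens2023} trains against the worst-case kernel of the Lagrangian. \citet{ganguly2025} add the remaining budget to the state, and compete with policies that meet the constraint on every trajectory. We use their model of nature, but compete with all feasible policies. The hardness result of \citet{kitamura2026} concerns stationary policies and does not conflict with ours.

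\textbf{Approachability and Repeated Games.} Steering a vector payoff by changing weights goes back to \citet{blackwell1956}, and its formulation through online learning to \citet{abernethy2011}. For finite recurrent stochastic games, \citet{shimkin1993}, \citet{shimkin1994} and \citet{mannor2004} characterize the attainable long-run averages, including with constraints. The leading term of our expansions is therefore classical, and our results concern what comes after it. The posterior martingale in our converse is the tool of \citet{aumann1995} and \citet{mertens1976}. Moving continuation payoffs along a smooth frontier is an idea of \citet{fudenberg1994}. One of our regularizers is a variant of the hyperbolic entropy of \citet{ghai2020}, used in the spirit of comparator-adaptive learning with switching costs \citep{zhang2022}. To our knowledge, neither the exponential bound nor the limiting constant was known for robust constrained MDPs.

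\section{Preliminaries and Problem Formulation}
\subsection{Constrained MDP}
The state space $\mcs$ is a Borel space, the action space $\mca$ is finite, and the initial distribution is $\rho$. There are a reward $r$ and $m$ utilities $c=(c_1,\dots,c_m)$, all with values in $[0,1]$. We put $n=m+1$ and collect them in the vector $x=(x^0,\dots,x^m)=(r,c)$, with $x_t=x(s_t,a_t)$. Policies may randomize and depend on the history.

Let $\eps=1-\gamma$ and $H=1/\eps$. We write $qf$ for the integral of $f$ under $q$, and put $f(\rho)=\rho f$ and $\spn(f)=\sup f-\inf f$. The probability simplex in $\R^n$ is $\cw$. The discounted average of a process $(X_t)$ is
\[
\Av[X_t]=\E\sum_{t\ge0}\eps\gamma^tX_t .
\]

\subsection{Robust MDP}
The uncertainty set $\cp=\bigotimes_{s,a}\cp_s^a$ is $(s,a)$-rectangular. At each step, nature observes the history and the action and selects the law of $s_{t+1}$ from $\cp_{s_t}^{a_t}$. The robust value of a policy $\pi$ for a payoff $f$ is
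\[
V_f^\pi=\inf_{\text{nature}}\ \E\sum_{t\ge0}\gamma^tf(s_t,a_t).
\]
For stationary $\pi$ this equals the infimum over fixed kernels used by \citet{sun2024}.

Let $\sigma_s^a(f)=\inf_{q\in\cp_s^a}qf$. We assume throughout that, for bounded measurable $f$, this is measurable in $s$ and has measurable approximate minimizers. For $w\in\R^n_+$, the optimal robust value function for the reward $\ip wx$ is the bounded solution of
\begin{equation}\label{eq:bellman}
V_w(s)=\max_a\big\{\ip w{x(s,a)}+\gamma\sigma_s^a(V_w)\big\},
\end{equation}
and $V_w(\rho)=\sup_\pi V^\pi_{\ip wx}$ \citep{iyengar2005}. Let $\pi_w$ be a greedy policy in \eqref{eq:bellman}, and let $g_\gamma(w)=\eps V_w(\rho)$. The function $g_\gamma$ is positively homogeneous and $1$-Lipschitz in $\|\cdot\|_1$. In general it is neither convex nor concave.

\subsection{Problem Formulation}
For a per-step threshold $d\in[0,1]^m$, the robust constrained problem is
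\begin{equation}\label{eq:problem}
\OPT_\gamma(d)=\sup\big\{V_r^\pi:\ V_{c_i}^\pi\ge Hd_i,\ i=1,\dots,m\big\}.
\end{equation}
Its single-kernel relaxation, defined for all $d\in\R^m$, is
\begin{equation}\label{eq:dual}
D_\gamma(d)=Hv_\gamma(d),\qquad v_\gamma(d)=\inf_{\lambda\in\R_+^m}\big\{g_\gamma(1,\lambda)-\ip\lambda d\big\}.
\end{equation}
The function $v_\gamma$ is concave and nonincreasing. Every feasible policy satisfies
\[
V_r^\pi+H\ip\lambda d\le V^\pi_{r+\ip\lambda c}\le V_{(1,\lambda)}(\rho),
\]
so $\OPT_\gamma\le D_\gamma$.

We can interpret $D_\gamma$ as follows. The number $V_w(\rho)$ is also the infimum over kernels $p\in\cp$ of the optimal value under $p$. Under strict feasibility, non-robust strong duality then shows that $D_\gamma(d)$ is the infimum over $p$ of the value of the constrained MDP with known kernel $p$.

\section{Robust Constrained Control with One Kernel}
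We first describe the policy, and then bound the gap $D_\gamma-\OPT_\gamma$. Proofs are in the appendix.

\subsection{Algorithm Design}
The robust performance difference lemma of \citet{sun2024} compares two policies under one payoff. We need a counterpart in which the payoff changes along the trajectory.

\begin{lemma}[Performance under moving weights]\label{lem:moving}
Let $w_t\in\cw$ be a function of the history up to $s_t$, with $w_0$ deterministic, and let $a_t=\pi_{w_t}(s_t)$. For every strategy of nature,
\[
\Av\big[\ip{w_t}{x_t}\big]\ge\Av\big[g_\gamma(w_t)-\spn(V_{w_{t+1}}-V_{w_t})\big].
\]
\end{lemma}

Algorithm~\ref{alg} aims at a vector $z$ of per-step payoffs, and repeats two steps.

\textbf{Step 1: Weight Selection.} The vector $Y_t$ records the surplus over $z$ collected so far. The weight $w_t$ favors the coordinates with a low surplus. A strictly convex regularizer $\varphi$ keeps it near the optimal weight.

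\textbf{Step 2: Robust Action.} The agent plays $\pi_{w_t}$ and updates the surplus with a feedback vector $y_t$. Unless stated otherwise, $y_t=x_t-z$.

\begin{algorithm}[ht]
\caption{Robust Control with Moving Weights}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} target $z$, regularizer $\varphi$ on $\cw$ with $\min\varphi=0$, policies $\{\pi_w\}$
\STATE $Y_0\leftarrow0$
\FOR{$t=0,1,\dots$}
\STATE $w_t\leftarrow\argmin_{w\in\cw}\{\varphi(w)+\ip w{Y_t}\}$
\STATE Play $a_t=\pi_{w_t}(s_t)$, observe $s_{t+1}$, and form $y_t$
\STATE $Y_{t+1}\leftarrow(Y_t+\eps y_t)/\gamma$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For Theorems~\ref{thm:local} and~\ref{thm:typical} we use a center $\bar w\in\cw$, parameters $\theta,\omega>0$, and
\begin{equation}\label{eq:reg}
\varphi(w)=\theta\sum_{i=0}^m\int_0^{|w^i-\bar w^i|}\ln(1+u/\omega)\,du .
\end{equation}
With this choice, the speed of $w_t$ is at most proportional to $\|w_t-\bar w\|_1+n\omega$. The slope of $\varphi$ grows only logarithmically in $1/\omega$, which allows an exponentially small $\omega$.

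\subsection{Theoretical Results}
We use a mixing condition and Slater's condition.

\begin{assumption}\label{ass:mix}
There is $\tau\ge1$ such that $\spn(V_w-V_{w'})\le\tau\|w-w'\|_1$ for all $\gamma$ and all $w,w'\in\R^n_+$.
\end{assumption}

\begin{lemma}\label{lem:mix}
Assumption~\ref{ass:mix} holds in each of the following cases.
\begin{itemize}
\item[(a)] The $\cp_s^a$ are total variation balls of radius $\kappa\in(0,1]$ around an arbitrary kernel. Here $\tau=1/\kappa$.
\item[(b)] Any two distributions in $\bigcup_{s,a}\cp_s^a$ are within total variation distance $1-\kappa<1$. Here $\tau=1/\kappa$.
\item[(c)] Some state is reached in expected time at most $T\ge1$, from every state and under every stationary policy and kernel in $\cp$. Here $\tau=2T$.
\end{itemize}
\end{lemma}

\begin{assumption}\label{ass:slater}
There is $\zeta>0$ such that, for each $\gamma$ under consideration, some policy has $V_{c_i}^\pi\ge H(d_i+\zeta)$ for all $i$. In asymptotic statements this is required for all $\gamma$ near $1$.
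\end{assumption}

Our first result is non-asymptotic and does not involve the size of the state or action space. It bounds the gap by the deviation of $v_\gamma$ from an affine function near $d$.

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{ass:mix} and~\ref{ass:slater} hold. Suppose that $\lambda\in\R^m_+$, $\delta\in(0,1]$ and $b\ge0$ satisfy
\begin{equation}\label{eq:flat}
v_\gamma(d+u)\ge v_\gamma(d)-\ip\lambda u-b\qquad\text{whenever }\|u\|_\infty\le\delta .
\end{equation}
Then
\[
0\le D_\gamma(d)-\OPT_\gamma(d)\le\frac{2H}{\zeta}\left(b+(m+1)\exp\Big(-\frac{\delta^2H}{384\,\tau}\Big)\right).
\]
A feasible policy within this distance of $D_\gamma(d)$ is an initial lottery between Algorithm~\ref{alg} and the policy of Assumption~\ref{ass:slater}.
\end{theorem}

From now on we fix the MDP and let $\gamma\to1$. Constants may depend on the MDP and on $d$.

\begin{theorem}\label{thm:typical}
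Let Assumption~\ref{ass:mix} hold, and consider thresholds that satisfy Assumption~\ref{ass:slater}.
\begin{itemize}
\item[(i)] For almost every $d$, we have $D_\gamma(d)-\OPT_\gamma(d)=O(1)$.
\item[(ii)] Let $\mcs$ be finite. Suppose that the $\cp_s^a$ are polytopes, or that $m=1$ and they are KL balls or semialgebraic sets. For every $d$ outside a closed null set there is $c>0$ such that
\[
D_\gamma(d)-\OPT_\gamma(d)\le e^{-cH}\qquad\text{for all large }H.
\]
If $m=1$, the exceptional set is finite.
\end{itemize}
\end{theorem}

By Lemma~\ref{lem:mix}(a), part (ii) covers \emph{every} tabular problem with total variation uncertainty. Theorems~\ref{thm:local} and~\ref{thm:typical} also bound the gap when nature must use one fixed kernel, since the optimal value of that problem lies between $\OPT_\gamma$ and $D_\gamma$.

We next identify the constant in part (i). Under Assumption~\ref{ass:mix}, $g_\gamma$ has a limit $g$ (Appendix~\ref{app:typical}). Put
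\begin{equation}\label{eq:v}
v(d)=\inf_{\lambda\in\R^m_+}\{g(1,\lambda)-\ip\lambda d\}.
\end{equation}
In case (b) of Lemma~\ref{lem:mix}, the undiscounted Bellman operator contracts the span. Hence
\begin{equation}\label{eq:avg}
g(w)+h_w(s)=\max_a\big\{\ip w{x(s,a)}+\sigma_s^a(h_w)\big\}
\end{equation}
has a bounded solution $h_w$, which is unique up to a constant.

\begin{assumption}\label{ass:reg}
The sets are $\cp_s^a=\{q:D_{KL}(q\|p^0_{s,a})\le R\}$ with $R>0$, and they satisfy case (b) of Lemma~\ref{lem:mix}. The nominal distributions $p^0_{s,a}$ have densities in $[1/C_0,C_0]$ with respect to a probability measure $\nu$. The threshold $d$ is \emph{regular}, which means the following.
\begin{itemize}
\item[(R1)] The minimizer $\lambda$ in \eqref{eq:v} is unique and has positive entries. For a positive definite matrix $K$,
\[
g(1,\lambda+u)-\ip{\lambda+u}d=v(d)+\tfrac12u^\top Ku+o(\|u\|^2).
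\]
\item[(R2)] For $w=(1,\lambda)$, the maximizing action in \eqref{eq:avg} is unique for $\nu$-almost every $s$.
\item[(R3)] For this $w$, we have $C_0\,\nu\{h_w=\essinf h_w\}<e^{-R}$.
\end{itemize}
\end{assumption}

By Pinsker's inequality, case (b) holds whenever $\sqrt{2R}<1/C_0$. Condition (R3) prevents nature from putting all of its mass on the worst states.

Let $\bar\pi$ be greedy in \eqref{eq:avg} for $w=(1,\lambda)$, and let $\bar q_{s,a}$ attain $\sigma_s^a(h_{(1,\lambda)})$. Let $\bar P(s,\cdot)=\bar q_{s,\bar\pi(s)}$ be the resulting Markov chain and $\bar\mu$ its stationary law. The relative value functions $\bh=(h_r,h_c)$ of this chain solve
\begin{equation}\label{eq:poisson}
(I-\bar P)\bh=x(\cdot,\bar\pi(\cdot))-\bar x,\qquad\bar\mu\bh=0,
\end{equation}
where $\bar x$ is the stationary mean payoff. We normalize $\bar\mu h_w=0$ for all $w$. Then $h_{(1,\lambda)}=h_r+\ip\lambda{h_c}$, since both sides solve the same Poisson equation. Define
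\begin{equation}\label{eq:Gamma}
\Gamma(d)=\frac12\,\E_{s\sim\bar\mu}\ \min_{\xi\in\R^m_+,\ \ip\lambda\xi\le1}\ \operatorname{tr}\Big(K^{-1}\operatorname{Cov}_{\bar P(s,\cdot)}\big(h_c-\xi\,h_{(1,\lambda)}\big)\Big).
\end{equation}

\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{ass:slater} and~\ref{ass:reg}, as $\gamma\to1$,
\begin{align*}
D_\gamma(d)&=Hv(d)+h_{(1,\lambda)}(\rho)+o(1),\\
\OPT_\gamma(d)&=Hv(d)+h_{(1,\lambda)}(\rho)-\Gamma(d)+o(1).
\end{align*}
For any fixed tolerance and all large $H$, Algorithm~\ref{alg} with the inputs of Appendix~\ref{app:achieve} is feasible and within that tolerance of $\OPT_\gamma(d)$.
\end{theorem}

With one constraint, the formula becomes
\[
\Gamma(d)=\frac1{2K}\,\E_{s\sim\bar\mu}\min_{0\le u\le1}\operatorname{Var}_{\bar P(s,\cdot)}\Big((1-u)h_c-\frac u\lambda h_r\Big).
\]
In general, $\Gamma(d)=0$ exactly when $h_r$ and all $h_{c_i}$ are, almost everywhere and up to constants, nonnegative multiples of $h_{(1,\lambda)}$. In that case $\bar q$ is a worst-case kernel for all of them. Thus $\Gamma(d)$ is a squared distance from a situation in which one kernel is worst for every objective.

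\section{Practical Implementation}
The policy stores $m+1$ numbers and solves only unconstrained robust MDPs. With one constraint and the regularizer \eqref{eq:reg}, the single number $B_t=Y_t^1-Y_t^0$ suffices. The weight on the utility is then the projection onto $[0,1]$ of
\[
\bar w^1-\operatorname{sign}(B_t)\,\omega\big(e^{|B_t|/(2\theta)}-1\big).
\]
The agent therefore stays very close to the optimal multiplier until its budget has drifted substantially.

The center $\bar w$ comes from the minimization in \eqref{eq:dual}. For $m=1$ this is a one-dimensional search, and an error $\eta$ in $\lambda$ adds at most $\delta\eta$ to $b$ in Theorem~\ref{thm:local}. The minimization is nonconvex, and we make no claim about its complexity for large $m$.

\section{Examples}
\subsection{Tabular Case}
The process starts at a root, where the agent chooses a utility $\frac12\pm\frac13$. A nominally fair coin then leads to a state with utility $1$ or to a state with utility $0$, and the process returns to the root. The reward is $r=1-c$. We use KL balls of radius $0.1$, so nature can move the coin's probability by at most some $k\in[0.2,0.224]$. Let $H\ge10$. Then
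\[
g_\gamma(1,\lambda)=\frac{1+\lambda}2+\frac{1/3-\gamma k}{1+\gamma}\,|\lambda-1|,
\]
so $v_\gamma(d)=1-d$ for $|d-\frac12|\le0.05$. Fix $d$ with $|d-\frac12|\le0.04$. Theorem~\ref{thm:local} applies with $b=0$, $\delta=\zeta=0.01$ and $\tau=2$, and gives a gap of $e^{-\Omega(H)}$.

Every stationary policy has $V_r^\pi+V_c^\pi=H-2\gamma kH/(1+\gamma)$. Hence every feasible stationary policy loses at least $0.18H$. If the MDP instead repeats the first action and the first coin forever, then $D_\gamma$ is unchanged and every feasible policy has this loss. Some mixing condition is therefore necessary.

We now show that in the original example the gap is at least $5^{-H}/10$. Fix a feasible policy and let $N=\lceil H\rceil$. Let $f(y)$ be its expected total utility when the first $N$ coins lead to utility $1$ with probability $y$ and the later coins are fair. Then $f$ is a polynomial of degree at most $N$, and
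\[
f(1)-f(0)\ge\frac{\gamma(1-\gamma^{2N})-2/3}{1-\gamma^2}\ge\frac H{20}\ge\frac12 .
\]
For $y\in[0.3,0.7]$ we have $f(y)\ge Hd$ and $V_r^\pi\le H-f(y)$. So $D_\gamma(d)-V_r^\pi$ is at least the oscillation of $f$ on this interval. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $N$ that is bounded by $M$ on $[0.3,0.7]$ is bounded by $5^NM$ on $[0,1]$. The oscillation is thus at least $5^{-N}/2\ge5^{-H}/10$. Hence the gap is $e^{-\Theta(H)}$ on a whole interval of thresholds.

\subsection{Continuous Case}
Let $\mcs=[0,1]$, and let every nominal distribution be uniform. In state $s$ the agent can work, with $(r,c)=(s,0)$, or rest, with $(r,c)=(0,1)$. Then $h_{(1,\lambda)}(s)=\max\{s,\lambda\}$ up to a constant, and $g(1,\lambda)$ is the worst-case mean of $\max\{s,\lambda\}$. This mean is $\lambda$ for $\lambda\ge1$. As $R\to0$, it tends to $(1+\lambda^2)/2$ uniformly on $[0,1]$.

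The convergence also holds in $C^2$ on compact subsets of $(0,1)$. Indeed, the worst case has density proportional to $e^{-\beta\max\{s,\lambda\}}$. Its divergence is $\beta^2a(\beta,\lambda)$, with $a$ analytic and $a(0,\lambda)>0$. By the implicit function theorem, $\beta$ and $g$ are analytic in $(\lambda,\sqrt R)$ near $R=0$. So any fixed $d\in(0,1)$ satisfies Assumptions~\ref{ass:slater} and~\ref{ass:reg} for small $R>0$, with $\lambda\to d$ and $K\to1$.

Up to a constant, $h_c$ is the indicator of $\{s<\lambda\}$, and this event has probability $d$ by Lemma~\ref{lem:linear}. Since $h_c$ is negatively correlated with $h_{(1,\lambda)}$, the minimum in \eqref{eq:Gamma} is at $\xi=0$. Hence $\Gamma(d)=d(1-d)/(2K)$, and
\[
\lim_{R\downarrow0}\ \lim_{\gamma\to1}\big(D_\gamma(d)-\OPT_\gamma(d)\big)=\frac{d(1-d)}2 .
\]
At $R=0$ the gap is zero for every $\gamma$. The limiting gap is therefore discontinuous at zero mismatch.

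\section{Conclusion}
We studied how much is lost because the reward and the utilities have different worst-case kernels. Stationary policies can lose an amount proportional to the horizon. With memory and mixing, the typical loss is bounded. It is exponentially small in the tabular settings of Theorem~\ref{thm:typical}, and it converges to $\Gamma(d)$ at regular thresholds of continuous problems with KL uncertainty. Our results assume exact planning, and the lower bounds on the gap use a nature that may change its kernel over time. The exact exponent in the tabular case and the constant for a fixed kernel remain open.

\appendix

\section{Proofs of Lemmas~\ref{lem:moving} and~\ref{lem:mix}}
For a uniformly bounded family of functions $(u_w)$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{t\ge0}\gamma^t\big[u_{w_t}(s_t)-\gamma u_{w_t}(s_{t+1})\big]
=u_{w_0}(s_0)+\sum_{t\ge0}\gamma^{t+1}(u_{w_{t+1}}-u_{w_t})(s_{t+1}).
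\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moving}]
Let $u_w=V_w-V_w(\rho)$. By \eqref{eq:bellman}, for every strategy of nature,
\[
\E\ip{w_t}{x_t}\ge\E\big[g_\gamma(w_t)+u_{w_t}(s_t)-\gamma u_{w_t}(s_{t+1})\big].
\]
Multiply by $\eps\gamma^t$, sum, and apply \eqref{eq:parts}. The claim follows because $\E u_{w_0}(s_0)=0$ and $|u_w-u_{w'}|\le\spn(V_w-V_{w'})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $u=V_w-V_{w'}$ and $e(s,a)=\sigma_s^a(V_w)-\sigma_s^a(V_{w'})$. By \eqref{eq:bellman}, $u(s)$ lies between the values of $\ip{w-w'}{x(s,a)}+\gamma e(s,a)$ at $a=\pi_{w'}(s)$ and at $a=\pi_w(s)$. Hence $\spn(u)\le\|w-w'\|_1+\spn(e)$. For (a) and (b) it suffices to show that $\spn(e)\le(1-\kappa)\spn(u)$.

In case (b), $e(s,a)$ lies between the infimum and the supremum of $qu$ over $\cp_s^a$. Any two admissible distributions satisfy $qu-q'u\le(1-\kappa)\spn(u)$, which gives the claim.

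In case (a), the ball consists of the measures $\mu+\kappa q$, where $q$ is any distribution and $\mu$ is a nonnegative measure of mass $1-\kappa$ dominated by the nominal distribution. Thus $\sigma_s^a(f)=\kappa\inf f+\inf_\mu\mu f$. The first term does not depend on $(s,a)$. The contribution of the second to $e(s,a)$ lies in $[(1-\kappa)\inf u,(1-\kappa)\sup u]$.

In case (c), both $\ip{w-w'}x$ and $\eps u$ take values in the interval $[-\|(w-w')_-\|_1,\|(w-w')_+\|_1]$, whose length is $\|w-w'\|_1$. Take $a=\pi_w(s)$, and let $q$ attain $\sigma_s^a(V_{w'})$ up to $\eta$. Then
\[
u(s)\le\ip{w-w'}{x(s,a)}+\gamma qu+\eta\le qu+\|w-w'\|_1+\eta .
\]
Stop at the first visit to the distinguished state $s^\circ$ and let $\eta\to0$. This gives $u(s)-u(s^\circ)\le T\|w-w'\|_1$. Exchanging $w$ and $w'$ gives the other side.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}
In Algorithm~\ref{alg}, the weight $w_t$ minimizes $F_t(w)=\gamma^t\varphi(w)+\eps\sum_{j<t}\gamma^j\ip w{y_j}$ over $\cw$. Put
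\[
f_t(w)=\ip w{y_t}-\varphi(w),\qquad\Delta_t=w_{t+1}-w_t,
\]
so that $F_{t+1}=F_t+\eps\gamma^tf_t$. Let $\mathcal B_t=\varphi(w_{t+1})-\varphi(w_t)-\ip{\nabla\varphi(w_t)}{\Delta_t}$. First-order optimality of $w_t$ gives $F_t(w_{t+1})\ge F_t(w_t)+\gamma^t\mathcal B_t$. Together with $F_{t+1}(w_{t+1})\le F_{t+1}(w_t)$, this yields
\begin{equation}\label{eq:stab}
\mathcal B_t\le\eps\big(f_t(w_t)-f_t(w_{t+1})\big).
\end{equation}
It also yields $\min F_{t+1}\ge\min F_t+\gamma^t(\mathcal B_t+\eps f_t(w_{t+1}))$. Sum this inequality, and bound $\min F_t$ by the value of $F_t$ at the $i$th vertex of $\cw$. For bounded feedback we obtain
\begin{equation}\label{eq:ftrl}
\eps\sum_{t\ge0}\gamma^ty_t^i\ge\sum_{t\ge0}\gamma^t\big(\mathcal B_t+\eps f_t(w_{t+1})\big),\qquad i=0,\dots,m.
\end{equation}

\begin{lemma}\label{lem:guarantee}
Let Assumption~\ref{ass:mix} hold and let $z\in[0,1]^n$. Use the regularizer \eqref{eq:reg} with $\theta\ge8\eps$ and $\theta\ln(1+1/\omega)\le1$, and put $N(w)=\|w-\bar w\|_1+n\omega$. For every strategy of nature and every $i$,
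\[
\Av[x_t^i]\ge z^i+\min_{w\in\cw}\Big\{g_\gamma(w)-\ip wz-\varphi(w)-\frac{24\tau\eps}\theta N(w)\Big\}.
\]
\end{lemma}
\begin{proof}
The Hessian of $\varphi$ is diagonal, with entries $\theta/(|w^i-\bar w^i|+\omega)$. By Cauchy--Schwarz, $u^\top\nabla^2\varphi(w)u\ge\theta\|u\|_1^2/N(w)$. Therefore
\[
\mathcal B_t\ge\frac{\theta\|\Delta_t\|_1^2}{2(N(w_t)+\|\Delta_t\|_1)}.
\]
In $\|\cdot\|_1$, the function $\varphi$ is $\theta\ln(1+1/\omega)$-Lipschitz, so $f_t$ is $2$-Lipschitz. Now \eqref{eq:stab} gives $\theta\|\Delta_t\|_1\le4\eps(N(w_t)+\|\Delta_t\|_1)$, and hence $\|\Delta_t\|_1\le8\eps N(w_t)/\theta$. By \eqref{eq:ftrl} and Lemma~\ref{lem:moving},
\begin{align*}
\Av[x_t^i]-z^i&\ge\Av\big[f_t(w_t)-2\|\Delta_t\|_1\big]\\
&\ge\Av\big[g_\gamma(w_t)-\ip{w_t}z-\varphi(w_t)-(2+\tau)\|\Delta_t\|_1\big].
\end{align*}
Since $2+\tau\le3\tau$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
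The problem is feasible, so $0\le\OPT_\gamma(d)\le D_\gamma(d)\le H$. Let $E=\delta^2H/(384\tau)$. If $E<1$, the asserted bound exceeds $H$, so we assume $E\ge1$.

Put $z=(v_\gamma(d),d)$ and $\bar w=(1,\lambda)/(1+\|\lambda\|_1)$. For $\lambda'\ge0$, take $u=\delta\operatorname{sign}(\lambda'-\lambda)$ in \eqref{eq:flat}. Then
\[
g_\gamma(1,\lambda')\ge v_\gamma(d+u)+\ip{\lambda'}{d+u}\ge\ip{(1,\lambda')}z+\delta\|\lambda'-\lambda\|_1-b .
\]
The weight $w=(1,\lambda')/(1+\|\lambda'\|_1)$ satisfies $\|w-\bar w\|_1\le2\|\lambda'-\lambda\|_1/(1+\|\lambda'\|_1)$. Such weights are dense in $\cw$, so homogeneity and continuity give
\begin{equation}\label{eq:growth}
g_\gamma(w)-\ip wz\ge\tfrac\delta2\|w-\bar w\|_1-b\qquad(w\in\cw).
\end{equation}

Choose $\theta=96\tau\eps/\delta$ and $\omega=1/(e^E-1)\le2e^{-E}$. Then $\theta\ge8\eps$ and $\theta\ln(1+1/\omega)=24\tau\eps/\theta=\delta/4$. In particular, $\varphi(w)\le\frac\delta4\|w-\bar w\|_1$. The terms in $\|w-\bar w\|_1$ cancel in Lemma~\ref{lem:guarantee}, and we obtain
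\[
\Av[x_t^i]\ge z^i-b-\delta n\omega/4\ge z^i-\eta,\qquad\text{where }\eta=b+ne^{-E}.
\]

Finally, run the policy of Assumption~\ref{ass:slater} with probability $\eta/(\eta+\zeta)$, and Algorithm~\ref{alg} otherwise. Against every strategy of nature, the average utilities are at least $d_i$. The average reward is at least $z^0-\eta-\eta/\zeta\ge z^0-2\eta/\zeta$, since $\zeta\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:typical}}\label{app:typical}

\textbf{Part (i).} Let $\mathcal T_w$ be the operator on the right of \eqref{eq:avg}. By \eqref{eq:bellman}, $\mathcal T_w(\gamma V_w)-\gamma V_w=\eps V_w$. By Assumption~\ref{ass:mix} with $w'=0$, this function is within $\eps\tau\|w\|_1$ of $g_\gamma(w)$. The operator is monotone and commutes with adding constants. So all limit points of $\mathcal T_w^j0/j$ are within the same distance of $g_\gamma(w)$. This holds for every $\gamma$, so $g_\gamma$ has a limit $g$, and
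\begin{equation}\label{eq:limit}
|g_\gamma(w)-g(w)|\le\eps\tau\|w\|_1 .
\end{equation}

By Assumption~\ref{ass:slater}, $g(1,\lambda)-\ip\lambda d\ge\zeta\|\lambda\|_1$. Hence $v(d)\in[0,1]$, the function $v$ is finite near $d$, and \eqref{eq:v} has a minimizer $\lambda$. By Alexandrov's theorem, a concave function has a second-order expansion at almost every interior point of its domain. At such a point $\nabla v(d)=-\lambda$, and there are $C,\delta_0>0$ such that $v$ satisfies \eqref{eq:flat} with $b=C\delta^2$ for every $\delta\le\delta_0$.

Let $z=(v(d),d)$. The derivation of \eqref{eq:growth} applies to $g$ and $v$, for each such $\delta$. Take $\delta=c\|w-\bar w\|_1$ with $c=\min\{\delta_0/2,1/(4C)\}$. This gives
\[
g(w)-\ip wz\ge\tfrac c4\|w-\bar w\|_1^2 .
\]
Choose $\omega=1$ and $\theta=\min\{1,c/2\}$, so that $\varphi(w)\le\frac c4\|w-\bar w\|_1^2$. Lemma~\ref{lem:guarantee} and \eqref{eq:limit} give $\Av[x_t^i]\ge z^i-O(\eps)$. The lottery from the previous proof then gives $\OPT_\gamma(d)\ge Hv(d)-O(1)$. On the other hand, \eqref{eq:limit} gives $D_\gamma(d)\le Hv(d)+\tau(1+\|\lambda\|_1)$.

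\medskip\noindent\textbf{Part (ii).} Let $Z$ be the set of $(\gamma,d)\in(0,1)\times\R^m$ such that $v_\gamma$ is finite near $d$ but is not affine on any neighborhood of $d$. We first show that each fiber $Z_\gamma$ has empty interior. The function $G(\lambda)=g_\gamma(1,\lambda)$ is the maximum of finitely many continuous concave functions $G_\pi$, one for each deterministic stationary policy. Each $G_\pi$ is an infimum over kernels of affine functions.

For polytopes, it suffices to use the finitely many kernels whose rows are vertices. Then $G$ is affine on each cell of a finite polyhedral subdivision of $\R^m_+$. A finite infimum in \eqref{eq:dual} is attained at a vertex of this subdivision. On its domain, $v_\gamma$ is thus a minimum of finitely many affine functions, which proves the claim.

For $m=1$, let $v_\gamma$ be finite near $d$ and differentiable at $d$. Differentiability excludes only countably many $d$. The function $\Psi(\lambda)=G(\lambda)-\lambda d-v_\gamma(d)$ is nonnegative, and it grows at least linearly at infinity because $v_\gamma$ is finite to the right of $d$. Each zero of $\Psi$ gives a supergradient of $v_\gamma$, so $\Psi$ has exactly one zero $\lambda^*$.

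Write $\Psi=\max_\pi\Psi_\pi$ with each $\Psi_\pi$ concave. One of these finitely many functions is positive along a sequence decreasing to $\lambda^*$. It vanishes at $\lambda^*$, by continuity and because $\Psi_\pi\le\Psi$. By concavity it grows at least linearly just to the right of $\lambda^*$. The same argument applies on the left if $\lambda^*>0$. By compactness, $\Psi(\lambda)\ge\delta|\lambda-\lambda^*|$ on $\R_+$ for some $\delta>0$. Thus $\lambda^*$ remains optimal for all thresholds within $\delta$ of $d$, and $d\notin Z_\gamma$. This proves the claim.

To obtain uniformity in $\gamma$, we use that the real field with exponentiation is o-minimal \citep{wilkie1996}. Its definable sets have a dimension with the following properties \citep[Chapter~4]{dries1998}.
\begin{itemize}
\item A definable subset of $\R^m$ has empty interior exactly when its dimension is less than $m$. It is then null, and it is finite if $m=1$.
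\item A definable set whose fibers over an interval have dimension at most $j$ has dimension at most $j+1$.
\item A nonempty definable set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.
\end{itemize}
KL balls and semialgebraic sets are definable, and the value of a stationary policy is rational in $\gamma$ and in the kernel. So $Z$ is definable, and $\dim Z\le m$. The closed set $\mathcal E=\{d:(1,d)\in\overline Z\}$ therefore has dimension less than $m$.

Let $d\notin\mathcal E$ satisfy Assumption~\ref{ass:slater}. There is a fixed cube around $d$ on which $v_\gamma$ is finite and locally affine, hence affine, for all $\gamma$ near $1$. Its slope is nonpositive. Theorem~\ref{thm:local} applies with $b=0$ and a fixed $\delta$, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:exact}}
In this appendix, constants do not depend on $\gamma$, on the policy, or on nature.

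\subsection{Notation and Three Lemmas}
Put $\bar w=(1,\lambda)/(1+\|\lambda\|_1)$, $z=(v(d),d)$, $h=h_{\bar w}=\ip{\bar w}\bh$, and $\Phi(w)=g(w)-\ip wz$. By (R1) and Assumption~\ref{ass:slater}, the continuous function $\Phi$ is positive on $\cw\setminus\{\bar w\}$. The proof of Lemma~\ref{lem:mix}(b) also applies to \eqref{eq:avg}. So the $h_w$ are bounded and Lipschitz in $w\in\cw$ for the supremum norm.

Let $\mathbb T=\{u\in\R^n:\sum_iu^i=0\}$. The map $\lambda'\mapsto(1,\lambda')/(1+\|\lambda'\|_1)$ has differential $e\mapsto u=\bar w^0\big((0,e)-\bar w\sum_je_j\big)$ at $\lambda$. This is an isomorphism from $\R^m$ to $\mathbb T$. Give $\mathbb T$ the Euclidean norm defined by $|u|^2=\bar w^0e^\top Ke$. Then (R1) reads
\begin{equation}\label{eq:quad}
\Phi(\bar w+u)=\tfrac12|u|^2+o(|u|^2).
\end{equation}
For $y\in\R^n$, let $Ly$ maximize $\ip uy-\frac12|u|^2$ over $u\in\mathbb T$, and let $|y|_*=|Ly|$. The map $L$ is linear, $\ip{Ly}y=|y|_*^2$, and the maximum is $\frac12|y|_*^2$. If $y=(y_r,y_c)$ and $\ip{\bar w}y=0$, then $\ip uy=\bar w^0\ip e{y_c}$, and so $|y|_*^2=\bar w^0y_c^\top K^{-1}y_c$.

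We often omit $(s,a)$ from the notation. For each $(s,a)$, let $\alpha$ minimize
\begin{equation}\label{eq:alpha}
\bar q\,|\ell-\bar q\ell|_*^2,\quad\text{where }\ell=\bh-\alpha h,\quad\text{over }\{\alpha\in\R^n_+:\ip{\bar w}\alpha=1\}.
\end{equation}
The minimizer is unique, hence measurable, because $h$ has positive variance (Lemma~\ref{lem:tilt}). Let $\bar\E$ denote expectation for $s\sim\bar\mu$, $a=\bar\pi(s)$ and $s'\sim\bar q_{s,a}$. We have $\ip{\bar w}\ell=0$, so the substitution $\xi=\bar w^0(\alpha^1,\dots,\alpha^m)$ gives
\begin{equation}\label{eq:convert}
\tfrac12\bar\E\,|\ell(s')-\bar q\ell|_*^2=\bar w^0\,\Gamma(d).
\end{equation}

\begin{lemma}\label{lem:tilt}
There are a compact neighborhood $J$ of $\bar w$ in the relative interior of $\cw$ and a constant $C$ with the following properties. For all $w\in J$ and $(s,a)$, the infimum $\sigma_s^a(h_w)$ is attained by $q_w\propto p^0_{s,a}e^{-\beta h_w}$ for some $\beta\in[1/C,C]$, and
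\begin{equation}\label{eq:ball}
\cp_s^a=\{q:\ D_{KL}(q\|q_w)\le\beta(qh_w-q_wh_w)\}.
\end{equation}
The density of $q_w$ with respect to $\nu$ lies in $[1/C,C]$, and $\operatorname{Var}_{q_w}(h_w)\ge1/C$. Every $q\in\cp_s^a$ satisfies $\|q-\bar q\|_1^2\le C(qh-\bar qh)$. Finally, $\|q_w-\bar q\|_1\to0$ uniformly in $(s,a)$ as $w\to\bar w$.
\end{lemma}
\begin{proof}
By (R3), there are $\eta>0$ and $R'>R$ such that $B=\{h\le\essinf h+\eta\}$ has $p^0_{s,a}(B)\le e^{-R'}$ for all $(s,a)$. The tilt of $p^0_{s,a}$ by $e^{-\beta h}$ gives the complement of $B$ mass at most $C_0e^{-\beta\eta/2}/\nu\{h\le\essinf h+\eta/2\}$. By data processing, its divergence from $p^0_{s,a}$ exceeds $(R+R')/2$ at some $\beta_+$ that does not depend on $(s,a)$.

For $w$ near $\bar w$, the tilt by $e^{-\beta_+h_w}$ still has divergence above $R$. The divergence is continuous in $\beta$ and at most $\beta\spn(h_w)$. So it equals $R$ at some $\beta\in[R/\spn(h_w),\beta_+]$. For this $\beta$ and any $q$,
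\[
D_{KL}(q\|p^0_{s,a})-R=D_{KL}(q\|q_w)-\beta(qh_w-q_wh_w).
\]
This proves \eqref{eq:ball} and shows that $q_w$ is the unique minimizer. The density bounds follow from $\beta\le\beta_+$. They imply the variance bound for $w$ near $\bar w$, since (R3) implies that $h$ is not $\nu$-almost everywhere constant. Pinsker's inequality and \eqref{eq:ball} bound $\|q-\bar q\|_1$. The last claim follows from $q_wh-\bar qh\le\spn(h_w-h)$.
\end{proof}

Let $\mcs_\eta$ be the set of states at which every action other than $\bar\pi(s)$ loses at least $\eta$ in \eqref{eq:avg} for $w=\bar w$. By (R2), $\nu(\mcs_\eta)\to1$ as $\eta\to0$. Put $\tilde h_w=h_w-\ip w\bh$. This is Lipschitz in $w$, and $\tilde h_{\bar w}=0$.

\begin{lemma}\label{lem:linear}
We have $\bar x=z$. Moreover, for each $\eta>0$, $\sup_{\mcs_\eta}|\tilde h_{w'}-\tilde h_w|=o(|w'-w|)$ as $w,w'\to\bar w$.
\end{lemma}
\begin{proof}
Let $u=w'-w$ and define
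\[
e=g(w')-g(w)+(I-\bar P)(h_{w'}-h_w)-\ip u{x(\cdot,\bar\pi(\cdot))}.
\]
Then $e=O(|u|)$ everywhere. For $w,w'$ near $\bar w$, the greedy action on $\mcs_\eta$ is $\bar\pi(s)$ for both weights. On that set, $e=\sigma(h_{w'})-\sigma(h_w)-\bar q(h_{w'}-h_w)$. This lies between $(q_{w'}-\bar q)(h_{w'}-h_w)$ and $(q_w-\bar q)(h_{w'}-h_w)$, so it is $o(|u|)$ by Lemma~\ref{lem:tilt}. Since $\eta$ is arbitrary, $\nu|e|=o(|u|)$. By the density bounds, $\|\bar Pe\|_\infty$ and $\bar\mu e$ are also $o(|u|)$.

Integrating the definition of $e$ gives $g(w')-g(w)-\ip u{\bar x}=\bar\mu e=o(|u|)$. Comparing with \eqref{eq:quad}, we see that $\bar x-z$ is orthogonal to $\mathbb T$. Also $\ip{\bar w}{\bar x}=g(\bar w)=\ip{\bar w}z$. Hence $\bar x=z$.

By \eqref{eq:poisson}, $(I-\bar P)(\tilde h_{w'}-\tilde h_w)=e-\bar\mu e$. The function $\tilde h_{w'}-\tilde h_w$ has mean zero under $\bar\mu$, so it equals $\sum_{j\ge0}\bar P^j(e-\bar\mu e)$. The term with $j=0$ is $o(|u|)$ on $\mcs_\eta$. For $j\ge1$, the $j$th term is at most $(1-\kappa)^{j-1}\spn(\bar Pe)$ in absolute value. These bounds sum to $o(|u|)$.
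\end{proof}

Consider any policy, any strategy of nature, and weights $w_t$ that depend on the history up to $s_t$, with $w_0$ deterministic. Define
\begin{align*}
A_t&=g(w_t)+h_{w_t}(s_t)-\ip{w_t}{x_t}-\sigma_{s_t}^{a_t}(h_{w_t}),\\
I_t&=h_{w_t}(s_{t+1})-\sigma_{s_t}^{a_t}(h_{w_t}).
\end{align*}
These are the slacks of the agent and of nature. We have $A_t\ge0$, and $I_t$ has nonnegative mean given the history and $a_t$. By \eqref{eq:parts},
\begin{align}
\E\sum_t\gamma^t\ip{w_t}{x_t-z}
={}&h_{w_0}(\rho)-\Av[h_{w_t}(s_{t+1})]\nonumber\\
&+H\Av\big[\Phi(w_t)-A_t+I_t+\gamma(h_{w_{t+1}}-h_{w_t})(s_{t+1})\big].\label{eq:identity}
\end{align}

\begin{lemma}\label{lem:ergodic}
Take a sequence of such processes with $\gamma\to1$, along which $\Av[A_t]$, $\Av[I_t]$ and $\Av|w_t-\bar w|$ tend to zero. Then $\Av[f(s_t,a_t,s_{t+1})]\to\bar\E f$ for every bounded measurable $f$. In particular, $\Av[h_{w_t}(s_{t+1})]\to0$. If also $|w_{t+1}-w_t|=O(\eps)$, then
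\[
H\Av\big|(\tilde h_{w_{t+1}}-\tilde h_{w_t})(s_{t+1})\big|\to0 .
\]
\end{lemma}
\begin{proof}
Replacing $w_t$ by $\bar w$ changes $A_t$ and $I_t$ by $O(|w_t-\bar w|)$. Let $q_t$ be nature's choice at time $t$. Lemma~\ref{lem:tilt} and Jensen's inequality give $\Av\|q_t-\bar q_{s_t,a_t}\|_1\to0$. A shift in time changes a bounded average by $O(\eps)$. So the limit superior of the discounted frequency of $\{s_t\notin\mcs_\eta\}$ is at most $C(1-\nu(\mcs_\eta))$.

On $\mcs_\eta$, an action other than $\bar\pi(s_t)$ has slack at least $\eta$ at $\bar w$. Letting $\eta\to0$ shows that the discounted frequency of $\{a_t\ne\bar\pi(s_t)\}$ tends to zero. The discounted state distribution $\mu_\gamma$ therefore satisfies $\|\mu_\gamma-\mu_\gamma\bar P\|_1\to0$. Since $\bar P$ contracts total variation by the factor $1-\kappa$, we get $\|\mu_\gamma-\bar\mu\|_1\to0$. This proves the first claim.

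The integrand in the last claim, including the factor $H$, is bounded. By Lemma~\ref{lem:linear} it is small whenever $s_{t+1}\in\mcs_\eta$ and $w_t$ is close enough to $\bar w$. The remaining times have arbitrarily small limiting frequency.
\end{proof}

\subsection{Expansion of $D_\gamma$}
Apply \eqref{eq:identity} with a constant weight $w$, and let $(\gamma,w)\to(1,\bar w)$. Suppose that the agent is greedy in \eqref{eq:avg}, so that $A_t=0$. For any sequence of strategies of nature, we can pass to a subsequence on which either $H\Av[I_t]\to\infty$ or Lemma~\ref{lem:ergodic} applies. In both cases, \eqref{eq:identity} is at least $H\Phi(w)+h(\rho)-o(1)$. If instead nature uses $q_w$, then $\Av[I_t]=0$, and the same argument with $A_t$ gives the reverse bound for every policy. Thus
\begin{equation}\label{eq:Vw}
V_w(\rho)-H\ip wz=H\Phi(w)+h(\rho)+o(1).
\end{equation}

By homogeneity, $D_\gamma(d)-Hv(d)$ is the infimum of $(V_w(\rho)-H\ip wz)/w^0$ over $w\in\cw$ with $w^0>0$. Taking $w=\bar w$ bounds this by $h(\rho)/\bar w^0+o(1)$. By \eqref{eq:limit}, the numerator is $H\Phi(w)+O(1)$ uniformly, so near-minimizers converge to $\bar w$. Then \eqref{eq:Vw} and $\Phi\ge0$ give the matching lower bound. Finally, $h(\rho)/\bar w^0=h_{(1,\lambda)}(\rho)$.

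\subsection{Upper Bound on $\OPT_\gamma$}
We construct one strategy of nature for each $i=0,\dots,m$. All of them use the same function $w_t$ of the history, starting from $w_0=\bar w$. Suppose that $w_t=w\in J$ and that the current pair is $(s,a)$. With $\ell$ from \eqref{eq:alpha}, define a $\mathbb T$-valued function of the next state and a number by
\[
U=-L(\ell-q_w\ell),\qquad M=\max_i\frac{-q_w(U^ih_w)}{w^i}+\sqrt\eps .
\]
Strategy $i$ selects the distribution $q^{(i)}$ given by
\[
\frac{dq^{(i)}}{dq_w}=1+\eps M\,\frac{h_w-q_wh_w}{\operatorname{Var}_{q_w}(h_w)}+\eps\,\frac{U^i}{w^i}.
\]
This density has mean one and equals $1+O(\eps)$. So $D_{KL}(q^{(i)}\|q_w)=O(\eps^2)$, while
\[
q^{(i)}h_w-q_wh_w=\eps\big(M+q_w(U^ih_w)/w^i\big)\ge\eps^{3/2}.
\]
By \eqref{eq:ball}, $q^{(i)}\in\cp_s^a$ for small $\eps$.

Let $\hat q=\sum_iw^iq^{(i)}$, and update the weights by $w_{t+1}^i=w^i\,(dq^{(i)}/d\hat q)(s_{t+1})$. Write $U_t=U(s_{t+1})$ and $M_t=M$. Since $\sum_iU^i=0$,
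\[
w_{t+1}-w_t=\eps U_t+O(\eps^2),\qquad\hat qh_w-q_wh_w=\eps M_t .
\]
If $w_t\notin J$, all strategies use the nominal kernel. In that case we put $w_{t+1}=w_t$, $U_t=0$ and $M_t=0$.

Fix a feasible policy $\pi$. Draw a hidden index with law $\bar w$, and let nature use the corresponding strategy. By Bayes' rule, $w_t$ is the posterior of the index given the history and $a_t$. It is a martingale, and $\hat q$ is the conditional law of $s_{t+1}$. By feasibility,
\begin{equation}\label{eq:bayes}
\bar w^0\big(V_r^\pi-Hv(d)\big)\le\sum_i\bar w^i\big(V^\pi_{x^i}-Hz^i\big)\le\E\sum_t\gamma^t\ip{w_t}{x_t-z}.
\end{equation}

We evaluate the right side with \eqref{eq:identity}. The martingale has increments $O(\eps)$, so $\E|w_t-\bar w|^4=O(\eps^4t^2)$. Hence $\Av|w_t-\bar w|^4$ and the discounted frequency of $\{w_t\notin J\}$ are both $O(\eps^2)$. It follows that $H\Av[I_t]=\Av[M_t]+O(\eps)$. Orthogonality of the increments gives
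\[
H\Av|w_t-\bar w|^2=\gamma H^2\Av|w_{t+1}-w_t|^2=\Av|U_t|^2+O(\eps).
\]
For every $\eta>0$, \eqref{eq:quad} implies $|\Phi(\bar w+u)-\frac12|u|^2|\le\eta|u|^2+C_\eta|u|^4$. Therefore $H\Av[\Phi(w_t)]=\frac12\Av|U_t|^2+o(1)$.

All terms of \eqref{eq:identity} other than $-H\Av[A_t]$ are thus bounded. Take any sequence of feasible policies with $\gamma\to1$. Along a subsequence with $H\Av[A_t]\to\infty$, the right side of \eqref{eq:bayes} tends to $-\infty$. Along a subsequence with $H\Av[A_t]$ bounded, Lemma~\ref{lem:ergodic} applies. As $w\to\bar w$ and $\eps\to0$, the quantities $U$ and $M$ converge uniformly to
\[
\bar U=-L(\ell-\bar q\ell),\qquad\bar M=\max_i\frac{-\bar q(\bar U^ih)}{\bar w^i}.
\]
Write $h_{w_{t+1}}-h_{w_t}=\ip{w_{t+1}-w_t}\bh+\tilde h_{w_{t+1}}-\tilde h_{w_t}$. Then \eqref{eq:bayes} is at most
\begin{equation}\label{eq:almost}
h(\rho)+\bar\E\big[\tfrac12|\bar U(s')|^2+\ip{\bar U(s')}{\bh(s')}+\bar M\big]+o(1).
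\end{equation}

The first-order condition in \eqref{eq:alpha} says that $\bar q(\ip{\bar U}{\alpha'-\alpha}h)\ge0$ for every admissible $\alpha'$. The $i$th vertex of the admissible set is the $i$th unit vector divided by $\bar w^i$. Hence $\bar M=-\bar q(\ip{\bar U}\alpha h)$. Since $\bar q\bar U=0$, the expectation in \eqref{eq:almost} equals
\[
\bar\E\big[\tfrac12|\bar U|^2+\ip{\bar U}{\ell-\bar q\ell}\big]=-\tfrac12\bar\E|\ell-\bar q\ell|_*^2=-\bar w^0\Gamma(d),
\]
by \eqref{eq:convert}. Dividing by $\bar w^0$ proves the upper bound.

\subsection{Lower Bound on $\OPT_\gamma$}\label{app:achieve}
Fix $\eta\in(0,1)$. In this subsection, constants may depend on $\eta$. We run Algorithm~\ref{alg} with policies that are greedy in \eqref{eq:avg}, so that $A_t=0$.

\textbf{Regularizer.} Let $\varphi(w)=\chi(|w-\bar w|)$, where $\chi(0)=\chi'(0)=0$, $\chi''=1-\eta$ on $[0,\eta_0]$, and $\chi''=\eta_0$ beyond. For $\eta_0<1-\eta$, the function $\varphi$ is $\eta_0$-strongly convex for $|\cdot|$ and has a Lipschitz gradient. It is at most $\min\{\frac{1-\eta}2|w-\bar w|^2,\,C\eta_0\}$, with $C$ independent of $\eta_0$. By \eqref{eq:quad} and the positivity of $\Phi$ away from $\bar w$, we can fix $\eta_0$ so small that, for some $c>0$,
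\[
\Phi(w)-\varphi(w)\ge c|w-\bar w|^2\qquad(w\in\cw).
\]
With this regularizer, $w_0=\bar w$.

\textbf{Feedback.} Let $\ell_\eta=\bh-(1-\eta)\alpha h$ and
\[
\Gamma_\eta=\frac{\bar\E|\ell_\eta(s')-\bar q\ell_\eta|_*^2}{2(1-\eta)}.
\]
By \eqref{eq:convert}, $\Gamma_\eta\to\bar w^0\Gamma(d)$ as $\eta\to0$. Define $k\in\R^n$ by $k^i=-\bh^i(\rho)$ for $i\ge1$ and $\ip{\bar w}k=-\Gamma_\eta-\eta$. The feedback is
\[
y_t=x_t-z-\eps k+\gamma\bh(s_{t+1})-\bh(s_t)-\alpha_tI_t,\qquad
\alpha_t=\frac{(1-\eta)\,\alpha(s_t,a_t)}{\max\{1,\ip{w_t}{\alpha(s_t,a_t)}\}} .
\]
It is bounded. The vector $\alpha_t$ is nonnegative, is known before $s_{t+1}$ is drawn, and satisfies $\ip{w_t}{\alpha_t}\le1-\eta$. Hence, for every strategy of nature,
\begin{equation}\label{eq:transfer}
\E\sum_t\gamma^tx_t^i\ge Hz^i+k^i+\bh^i(\rho)+\E\sum_t\gamma^ty_t^i .
\end{equation}
We show that for large $H$ the last term is nonnegative, for every $i$ and every strategy of nature.

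\textbf{Analysis.} Strong convexity and \eqref{eq:stab} give $|\Delta_t|=O(\eps)$. Let $\theta_t=1-\eta$ if $|w_t-\bar w|\le\eta_0/2$, and let $\theta_t=\eta_0$ otherwise. For small $\eps$ we have $\mathcal B_t\ge\frac12\theta_t|\Delta_t|^2$. Put $\tilde y_t=y_t-\nabla\varphi(w_t)$. Then $f_t(w_{t+1})\ge f_t(w_t)+\ip{\Delta_t}{\tilde y_t}-O(\eps^2)$, and
\[
\tfrac12\theta_t|\Delta_t|^2+\eps\ip{\Delta_t}{\tilde y_t}\ge-\frac{\eps^2|\tilde y_t|_*^2}{2\theta_t}.
\]
Moreover, since $A_t=0$,
\begin{align*}
f_t(w_t)={}&\Phi(w_t)-\varphi(w_t)+(1-\ip{w_t}{\alpha_t})I_t-\eps\ip{w_t}k-\eps h_{w_t}(s_{t+1})\\
&+\tilde h_{w_t}(s_t)-\gamma\tilde h_{w_t}(s_{t+1}).
\end{align*}
Insert these relations into \eqref{eq:ftrl}, and use \eqref{eq:parts} with $\tilde h_{w_0}=0$. This gives
\begin{align}
\E\sum_t\gamma^ty_t^i\ge{}&H\Av\big[c|w_t-\bar w|^2+\eta I_t\big]
-\Av\Big[\ip{w_t}k+h_{w_t}(s_{t+1})+\frac{|\tilde y_t|_*^2}{2\theta_t}\Big]\nonumber\\
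&-H\Av\big|(\tilde h_{w_{t+1}}-\tilde h_{w_t})(s_{t+1})\big|-O(\eps).\label{eq:final}
\end{align}
The first term on the right is nonnegative, and the others are bounded.

Suppose that the right side of \eqref{eq:final} is negative along a sequence of strategies of nature with $\gamma\to1$. Then the first term is bounded, so Lemma~\ref{lem:ergodic} applies. When $a_t=\bar\pi(s_t)$, equation \eqref{eq:poisson} and $\bar x=z$ give
\[
\tilde y_t=\ell_\eta(s_{t+1})-\bar q\ell_\eta+O(\eps+|w_t-\bar w|).
\]
Therefore $\Av[|\tilde y_t|_*^2/(2\theta_t)]\to\Gamma_\eta$. The limit inferior of the right side of \eqref{eq:final} is then at least $-\ip{\bar w}k-\Gamma_\eta=\eta>0$, a contradiction.

For large $H$, \eqref{eq:transfer} now gives $V_{c_i}^\pi\ge Hd_i$ for every constraint, and
\[
\bar w^0\big(V_r^\pi-Hv(d)\big)\ge\bar w^0\big(k^0+h_r(\rho)\big)=\ip{\bar w}{k+\bh(\rho)}=h(\rho)-\Gamma_\eta-\eta .
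\]
Letting $\eta\to0$ completes the proof. \qed

\end{document}
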